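# Array and SNR Scaling of the Optimal MSE Decay Exponent in Distributed State Estimation with Imperfect Aggregate CSI

Claude

*Autonomous unpublished manuscript*

## Abstract

A connected sensor network tracks a collectively observable linear plant over i.i.d. Gaussian multiple-input multiple-output (MIMO) fading channels. The plant has Gaussian process noise and may be unstable, and the local measurements are noise-free. All nodes send one common pilot, so the channel state information (CSI) of a receiver is a noisy estimate of the sum of its incoming channels. We study the largest exponent at which a causal, power-constrained protocol can drive the root mean-square error (MSE) to a floor proportional to the process noise. With $N$ transmit antennas, $N_r$ receive antennas, $T$ slots per sample and a fixed signal-to-noise ratio (SNR) gain $\rho$, we prove that this exponent is
$$\frac T2\min\Big\{\frac{N+1}{\nu_1},\frac N{\nu_2}\Big\}\ln N_r+O\big(\sqrt{\ln N_r}\big).$$
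Here $\nu_1$ is the largest number of nonzero modes hidden from one node, and $\nu_2$ is the largest number hidden from a component left by deleting one node. If two adjacent nodes jointly miss a nonzero mode, the exponent has order $\ln N_r+\ln\ln\rho$. Otherwise, under a common-basis condition on the sensors, it has order $\ln N_r+\ln\rho$. Finally, no linear protocol improves the natural decay exponent of a locally unobservable mode at any finite $\rho$, $N_r$ and $T$.

## 1. Introduction

In distributed state estimation, each sensor sees part of a dynamical system and learns the rest from its neighbors. Over ideal links, the possibility of doing so is a question of detectability and connectivity (Park and Martins, 2017; Mitra and Sundaram, 2018). Over wireless links, the speed of convergence also depends on antennas, power and CSI.

Data-rate theorems relate this speed to the information that a link carries (Nair and Evans, 2004; Tatikonda and Mitter, 2004; Matveev and Savkin, 2009). On a noisy link, a mean-square guarantee also requires old decoding errors to be corrected exponentially fast (Sahai and Mitter, 2006). Zaidi et al. (2014) gave necessary and, separately, sufficient conditions for stabilization over Gaussian relay networks.

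Two recent papers are closest to ours. Yu et al. (2026) introduced the network model used below, with MIMO fading and noisy aggregate CSI. For a stable plant, their linear estimator gives the mean error any prescribed decay factor that meets their sensing conditions. Their general guarantee of the same factor for the MSE holds in the limit $\rho,N_r\to\infty$. Li et al. (2026) optimized over all causal schemes for known, fixed scalar channel gains and no process noise. In our normalization, they found the exponent $(\ln\rho)/(2\nu_1)+O(\ln\ln\rho)$ on every strongly connected graph. They left time-varying channels open.

We determine how the optimal MSE exponent scales in the fading model of Yu et al. The contributions are as follows.

- **Exact array law.** For every collectively observable plant, Theorem 1 gives a necessary condition and a sufficient condition for a prescribed decay factor. At fixed SNR they agree to first order in $\ln N_r$. The graph enters the leading term only through deletions of single nodes. The received energy supplies one dimension beyond the $N$ dimensions of over-the-air summation, and this dimension can be used across many hops.
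- **SNR law.** For the same plants, one edge whose endpoints jointly miss a nonzero mode limits the benefit of SNR to order $\ln\ln\rho$. Without such an edge, and under a common-basis condition, the order is $\ln\rho$ (Theorem 2). The graph-independent law of Li et al. therefore fails with aggregate CSI.
- **Necessity of nonlinear processing.** Linear protocols reduce the MSE of a locally unobservable mode by a factor at most linear in time, even without a power constraint (Theorem 3).

Several ingredients are known. Reception with a common pilot and many antennas appears in Amiri et al. (2019), and energy detection with large arrays in Chowdhury et al. (2016). Double-logarithmic capacity for noncoherent fading is due to Lapidoth and Moser (2003) and Lapidoth (2005). We use random linear network coding (Ho et al., 2006; Avestimehr et al., 2011), linear coding of sums (Körner and Marton, 1979), and convolutional tree codes (Schulman, 1996; Sukhavasi and Hassibi, 2011). Li et al. also quantize local projections and use convolutional codes modulo one. Theorem 3 adapts the SNR bound of Elias (1967); see also Kim et al. (2007). The main new step in the construction is a layering that turns the quadratic energy channel into a sequence of linear networks.

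### 1.1 Notation

The Euclidean norm is $|\cdot|$, and $\ln^+x=\max\{\ln x,0\}$. Floors act entrywise. The first coordinate vector is $\mathbf e_1$, and $\operatorname{Ent}$ is discrete entropy in nats. We fix $\rho_0>0$ and assume $\rho\ge\rho_0$. Positive constants $c,C,C_0,C_1,C_2$ depend only on the graph, $N$, the pilot and $\rho_0$. A constant $C_*$ may depend on everything except time and the initial scale $R$.

## 2. System Model

### 2.1 Dynamic Plant Model

The plant and the local measurements are
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k),$$
where $A\in\mathbb R^{N\times N}$ is arbitrary. The initial state is $\mathcal N(0,R^2I)$, and the $w(k)$ are i.i.d. $\mathcal N(0,W)$. Put $\sigma^2=\operatorname{tr}W$, which may be zero.

### 2.2 Wireless Communication Model

The $M\ge2$ nodes form a connected undirected graph $\mathcal G$ on $\mathcal V=\{1,\dots,M\}$, with neighbor sets $\mathcal N_i$. There are $T$ slots per plant step. In each slot, node $j$ transmits $z_j\in\mathbb R^N$ and node $i$ obtains
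$$r_i=\sqrt\rho\sum_{j\in\mathcal N_i}H_{ij}z_j+\eta_i,\qquad \hat H_i=\sum_{j\in\mathcal N_i}H_{ij}+\rho^{-1/2}N_{p,i}X_p^{-1}.$$
The nonsingular pilot matrix $X_p$ is fixed. The entries of $H_{ij},N_{p,i}\in\mathbb R^{N_r\times N}$ and $\eta_i\in\mathbb R^{N_r}$ are independent standard Gaussians. They are redrawn in each slot and are independent of the plant.

Define
$$\Phi(z)=(z,|z|^2),\qquad Y_i=(s_i,e_i)=\sum_{j\in\mathcal N_i}\Phi(z_j).$$
Each row of $\hat H_i$ has covariance $\Sigma_i=|\mathcal N_i|I+\rho^{-1}X_p^{-\top}X_p^{-1}$. Given the inputs and $\hat H_i$, Gaussian conditioning gives
$$r_i/\sqrt\rho\sim\mathcal N(\hat H_i\mu_i,\,v_iI),\qquad \mu_i=\Sigma_i^{-1}s_i, \tag{1}$$
$$v_i=\frac1\rho+e_i-s_i^\top\Sigma_i^{-1}s_i=\sum_{j\in\mathcal N_i}|z_j-\mu_i|^2+\frac{1+|X_p^{-1}\mu_i|^2}{\rho}. \tag{2}$$
The last form follows by expanding $r_i/\sqrt\rho-\hat H_i\mu_i$. It shows that disagreement among neighbors acts as noise at every SNR.

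The statistic
$$\hat Y_i=\Big(\frac{\hat H_i^\top r_i}{N_r\sqrt\rho},\ \frac{|r_i|^2}{N_r\rho}-\frac1\rho\Big)$$
is an average of $N_r$ independent subexponential vectors with mean $Y_i$. If all $|z_j|\le1$, Bernstein's inequality gives
$$\mathbb P(|\hat Y_i-Y_i|_\infty>t)\le Ce^{-cN_rt^2},\qquad 0<t\le1. \tag{3}$$

### 2.3 Local Information and State Estimation

In a *protocol*, each node computes its transmissions and its estimate $\hat x_i(k)$ causally from its measurements, its pairs $(r_i,\hat H_i)$, and independent common randomness. The estimate at time $k$ uses the first $kT$ slots. We require $\mathbb E|z_j|^2\le1$ in every slot. The network MSE is $\mathcal M(k)=\sum_i\mathbb E|\hat x_i(k)-x(k)|^2$.

**Definition 1 (Attainable Decay Factor).** A factor $d\in(0,1)$ is attainable if there is $C_*$ such that, for every $R>0$, some protocol satisfies
$$\mathcal M(k)\le C_*(R^2d^{2k}+\sigma^2),\qquad k\ge0. \tag{4}$$
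The optimal exponent $\gamma_\star$ is the supremum of $\ln(1/d)$ over attainable $d$, or zero if there is none.

Uniformity in $R$ prevents the transient from being absorbed into the floor. For $W=0$, (4) is ordinary exponential decay of the MSE. For $W\ne0$, it bounds the transient above a floor, whereas Yu et al. measure the distance to a limiting MSE.

### 2.4 Distributed Sensing Model

For nonempty $S\subseteq\mathcal V$, let $\mathcal U_S$ be the unobservable subspace of $(A,\operatorname{col}_{i\in S}C_i)$. Let $\nu(S)$ count the nonzero eigenvalues of $A|_{\mathcal U_S}$, and put
$$h_S(d)=\sum_{\lambda\in\operatorname{spec}(A|_{\mathcal U_S})}\ln^+\frac{|\lambda|}d .$$
Eigenvalues are counted with multiplicity, and we write $i$ for $\{i\}$.

**Assumption 1 (Collective Observability).** We have $\nu(\mathcal V)=0$. To exclude the trivial case, $\nu(i)>0$ for some $i$.

Let $\mathscr S$ consist of the connected components of all the graphs $\mathcal G-j$, $j\in\mathcal V$. Define $\nu_1=\max_i\nu(i)$, $\nu_2=\max_{S\in\mathscr S}\nu(S)$, $h_{\max}=\max_ih_i(d)$, and the *load*
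$$\mathcal H(d)=\max\Big\{\frac{h_{\max}}{N+1},\ \max_{S\in\mathscr S}\frac{h_S(d)}N\Big\}.$$
An edge $\{i,j\}$ is *blind* if $\nu(\{i,j\})>0$. The next assumption is used only in Theorem 2(ii).

**Assumption 2 (Common Basis).** In some real Jordan basis of $A$, every $\mathcal U_i\cap\operatorname{im}A^N$ is spanned by basis vectors.

This holds for all sensors if each eigenvalue has one Jordan block. It also follows from the local distinguishability assumption of Yu et al., imposed at all nonzero eigenvalues.

## 3. Coded Distributed State Estimation with Imperfect CSI

The nodes quantize their observations and mix them by a layered network code. All disturbances of this process are sums of locally known integer vectors. A low-rate code reveals those sums to every node, which can then cancel them. Assumption 1 holds throughout this section.

### 3.1 Local Quantization

Fix $d$. Modes with $|\lambda|<d$ are estimated by zero. Generalized eigenspaces that meet every $\mathcal U_i$ trivially are estimated locally from $N$ consecutive measurements. Both estimates satisfy (4). Let $\mathcal X$ be the real sum of the remaining generalized eigenspaces, with spectral projection $P$, and use orthonormal coordinates on it. We may assume $\mathcal X\ne\{0\}$.

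Let $O_j$ be the orthogonal projection in $\mathcal X$ with kernel $\mathcal U_j\cap\mathcal X$. The matrix $O=\operatorname{col}_jO_j$ is injective, so it has a left inverse $O^+$.

Choose a sampling period $n\ge N$ and a number $\Lambda\ge1$. First $n$ and then $\Lambda$ will be taken large. Set
$$\Delta_s=\Lambda(Rd^{ns}+\sigma),\qquad F=(A|_{\mathcal X}/d)^n,\qquad \alpha_s=d^n\Delta_{s-1}/\Delta_s\le1.$$
The eigenvalues of $A|_{\mathcal X}/d$ have modulus at least one, so $\|F^{-1}\|\le n^{O(1)}$. Put $\xi(s)=Px(ns)/\Delta_s$ for $s\ge1$, $\xi(0)=0$, and $\bar w(s)=\xi(s)-\alpha_sF\xi(s-1)$.

The map $O_jP$ vanishes on $\mathcal U_j$. From $y_j(ns),\dots,y_j(ns+N-1)$, node $j$ can therefore compute
$$q_j(s)=\lfloor O_j\xi(s)+\bar e_j(s)\rfloor,$$
where $\Delta_s\bar e_j(s)$ is a fixed linear function of the process noise in that window. Stack these vectors as $q(s)$ and $\bar e(s)$, both zero at $s=0$.

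The triples $(\bar w(s),\bar e(s),\bar e(s-1))$ are centered Gaussian. For fixed $n$, their covariances are $O(\Lambda^{-2})$, uniformly in $s$ and $R$. Triples whose indices have the same parity are independent. Hence, for nonnegative functions $\Psi_s$ of the triples, Cauchy–Schwarz gives
$$\mathbb E\prod_s\Psi_s\le\prod_s(\mathbb E\Psi_s^2)^{1/2}. \tag{5}$$

Consider the linear statistic
$$\varphi(s)=\big((I-OO^+)q(s),\ F^{-1}O^+q(s)-\alpha_sO^+q(s-1)\big).$$
It is a sum $\sum_j\varphi_j(s)$ in which node $j$ knows $\varphi_j(s)$. Put $f(s)=\sum_j\lfloor\varphi_j(s)\rfloor$. The state cancels in $\varphi(s)$, leaving only rounding errors and noise. Thus, entrywise,
$$|f(s)|\le n^{O(1)}+|\zeta(s)|, \tag{6}$$
where $\zeta(s)$ is linear in the $s$th triple and has covariance $O(\Lambda^{-2})$.

Given $q(s-1)$ and $f(s)$, call an integer vector a *candidate* for $q(s)$ if it makes $|\varphi(s)-f(s)|_\infty\le M$. The true value is always a candidate. Two candidates differ by an element of
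$$\mathcal D=\{\delta\text{ integer}:\ |(I-OO^+)\delta|_\infty\le2M,\ |F^{-1}O^+\delta|_\infty\le2M\}.$$
For any set of tuples indexed by nodes, a subscript $S$ selects those that vanish at all nodes of $S$.

**Lemma 1 (Candidate Differences).** For nonempty $S$, we have $\ln|\mathcal D_S|\le nh_S(d)+O(\ln n)$. There is an integer $B$ exceeding $\|F\|_\infty$ and every $|\delta|_\infty$, $\delta\in\mathcal D$, with $\ln B\le nh_{\max}+O(\ln n)$.

*Proof.* See Appendix A.

### 3.2 Information Fusion and Communication

Let $p>2M$ be prime, and put $a_j=j\mathbf e_1$ and $G_ju=(u,2a_j^\top u)$. First consider an ideal network over $\mathbb F_p$. In each round, node $j$ sends $u_j\in\mathbb F_p^N$ and node $i$ receives $\sum_{j\in\mathcal N_i}G_ju_j$.

The *record* of a node consists of its initial message and all its receptions. In a linear code, each transmission is a linear function of the current record. For a nonempty proper subset $S$ of $\mathcal V$, let $\kappa(S)=N$ if $S$ has exactly one outside neighbor, and $\kappa(S)=N+1$ otherwise.

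**Lemma 2 (Linear Network Code).** Let $\mathcal D'$ be a set of nonzero message tuples, and let $L_0\ge M$. Suppose that every nonempty proper $S$ satisfies
$$|\mathcal D'_S|<(L_0+2)^{-M}p^{(L_0-M)\kappa(S)}. \tag{7}$$
Then there is a linear code with $L_0$ rounds under which every tuple in $\mathcal D'$ gives every node a nonzero record.

*Proof.* See Appendix A.

The message of node $j$ for sample $s$ consists of the base-$p$ digits of $q_j(s)\bmod p^b$, where $b=\lceil\log_pB\rceil$. Let $\mathcal D'$ contain the differences of the message tuples of all pairs $q,q'$ with $q-q'\in\mathcal D\setminus\{0\}$. Such a difference is determined by $q-q'$ and one carry bit per digit. It vanishes at node $j$ exactly when $q_j=q_j'$. Therefore
$$|\mathcal D'_S|\le2^{MNb}|\mathcal D_S|. \tag{8}$$
Under (7), each node's record identifies $q(s)$ among the candidates.

On the wireless channel, we group $K$ consecutive samples into a *block* and run $K$ copies of this code simultaneously. Copy $m$, called layer $m$, carries the $m$th sample. In each round, node $j$ represents its layer symbols by $u_j^m\in\{0,\dots,p-1\}^N$ and forms
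$$\tilde z_j=a_j+\sum_{m=1}^Kp^{-m-1}u_j^m .$$
It transmits $\tilde z_j/(M+N)$, which has norm at most one. Node $i$ rescales $\hat Y_i$ to an estimate $\tilde Y_i$ of $\sum_{j\in\mathcal N_i}\Phi(\tilde z_j)$, clipped to a fixed box containing all possible values. Its reception in layer $m$ is $\lfloor p^{m+1}\tilde Y_i\rfloor\bmod p$.

Let $\tilde z_j^{<m}$ include only $a_j$ and the layers before $m$. Define the integer vectors
$$o_j^m=\lfloor p^{m+1}\Phi(\tilde z_j^{<m})\rfloor,\qquad \epsilon_i^m=\lfloor p^{m+1}\tilde Y_i\rfloor-\sum_{j\in\mathcal N_i}(G_ju_j^m+o_j^m). \tag{9}$$
Let $\epsilon$ collect the $\epsilon_i^m$ over all nodes, layers and rounds of the block. Every term in (9) is known to one node, so $\epsilon$ is a sum of locally known integer vectors.

**Lemma 3 (Layer Cancellation).**

(i) In a round where all $\tilde Y_i$ have error at most $p^{-K-1}$ in every entry, $|\epsilon_i^m|_\infty\le C_0$ for all $i,m$.

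(ii) Suppose (7) holds. For every channel realization, each node can recover all $q(s)$ of the block from its records, $\epsilon$, the $f(s)$ of the block, and the last $q$ of the preceding block.

*Proof.* See Appendix A.

### 3.3 Posterior Estimation

It remains to reveal $f$ and $\epsilon$. The next result applies to any block procedure with the recovery property of Lemma 3(ii).

**Proposition 1 (From Blocks to MSE Decay).** Fix $d$, $K\ge1$ and $\beta\ge1$. Suppose that for all large $n$ there is a number $g$, with $\liminf g/n>0$ and $K\ln B\le\beta g$. Suppose also that a deterministic procedure, using at most $KnT$ slots with $|z_j|\le1$, has the following properties.

1. Its first phase produces a sum $\epsilon$ of locally known integer vectors, with the recovery property of Lemma 3(ii).
2. The vector $\epsilon$ lies in a fixed set of at most $e^{\beta g}$ points. A fixed subset of at most $e^{g/8}$ points is called typical.
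3. In its second phase, each node sends one of $\lceil Me^g\rceil$ messages to all other nodes.
4. Given the plant trajectory and earlier blocks, the probability that $\epsilon$ is atypical or some message is misdelivered is at most $e^{-80\beta^2g}$.

Then $d$ is attainable by deterministic protocols with $|z_j|\le1$.

*Proof.* See Appendix B.

## 4. MSE Performance Analysis

### 4.1 Information Across a Cut

We first bound the load that any protocol can support.

**Proposition 2 (Necessary Conditions).** For any plant, an attainable factor $d$ satisfies
$$\mathcal H(d)\le T\big(\tfrac12\ln N_r+\ln(1+\rho)+C\big). \tag{10}$$
If $\rho\ge3$, then every edge $\{i,j\}$ also satisfies
$$h_{\{i,j\}}(d)\le T\big((N+1)\ln N_r+2\ln\ln\rho+C\big). \tag{11}$$

*Proof.* See Appendix C.

### 4.2 Receive-Array Size

At fixed SNR, the estimator of Section 3 meets (10) to first order.

**Theorem 1 (Exact Array Law).** Under Assumption 1, there is $C$, independent of the plant, $d$, $T$ and $\rho\ge\rho_0$, with the following property. If $N_r\ge C$ and
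$$\mathcal H(d)\le T\big(\tfrac12\ln N_r-C\sqrt{\ln N_r}\big), \tag{12}$$
then $d$ is attainable by deterministic protocols with $|z_j|\le1$. Consequently, as $N_r\to\infty$ with everything else fixed,
$$\gamma_\star=\frac T2\min\Big\{\frac{N+1}{\nu_1},\frac N{\nu_2}\Big\}\ln N_r+O\big(\sqrt{\ln N_r}\big), \tag{13}$$
where $N/0=\infty$.

*Proof.* See Appendix D.

Up to rounding, the least number of slots per sample is thus $(2+o(1))\mathcal H(d)/\ln N_r$. Neither the diameter nor the Laplacian spectrum appears in this leading term.

For example, take a nonzero scalar plant on a cycle of at least three nodes. If one node measures the state, then $\nu_1=\nu_2=1$ and $\gamma_\star\sim\frac T2\ln N_r$. If exactly two nodes measure it, wherever they lie, then $\nu_2=0$ and $\gamma_\star\sim T\ln N_r$. The second sensor doubles the exponent although it measures nothing new.

### 4.3 SNR Dependence

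By (2), a receiver benefits fully from high SNR only when all its neighbors send nearly the same signal. Across a blind edge, one of those neighbors lacks the required information.

**Theorem 2 (SNR Law).** Fix the plant, graph, pilot and $T$, and impose Assumption 1. Let $\rho+N_r\to\infty$ with $\rho\ge3$.

(i) If there is a blind edge, then $\gamma_\star=\Theta(\ln N_r+\ln\ln\rho)$.

(ii) If there is no blind edge and Assumption 2 holds, then $\gamma_\star=\Theta(\ln N_r+\ln\rho)$.

*Proof.* See Appendix E.

Case (i) includes every network with two adjacent nodes that have no measurements, such as the one simulated by Yu et al. At fixed $N_r$ and $T$, the SNR needed in this case is doubly exponential in the desired exponent.

### 4.4 Linear Protocols

Call a protocol *linear* if each node's transmissions and estimates are affine in its measurements and received data $r_i$. The coefficients may depend arbitrarily on time, CSI estimates and common randomness. Let $\lambda_{\mathcal U}$ be the largest spectral radius of the maps $A|_{\mathcal U_i}$.

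**Theorem 3 (No Exponential Gain for Linear Protocols).** There is $\Gamma<\infty$, depending only on the graph, $N$, $N_r$, $T$, $\rho$ and $X_p$, such that every linear protocol satisfies
$$\mathcal M(k)\ge\frac{R^2\lambda_{\mathcal U}^{2k}}{1+\Gamma k},\qquad k\ge1.$$
This holds without a constraint on data power.

*Proof.* See Appendix F.

Linear protocols therefore attain no $d<\lambda_{\mathcal U}$, and their MSE diverges if $\lambda_{\mathcal U}>1$. The estimator of Yu et al. is linear. Its acceleration beyond $\lambda_{\mathcal U}$ in the ideal limit thus cannot hold in the sense of (4) at any finite $\rho$ and $N_r$.

## 5. Conclusion

With noisy aggregate CSI, the optimal MSE decay exponent of a collectively observable plant grows logarithmically in the array size, with the coefficient in (13). One blind edge makes its growth in SNR double-logarithmic. These gains require nonlinear processing.

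Our codes are existence results with long blocks and growing memory, and the constant in (4) is not optimized. Efficient decoding, the leading constants in Theorem 2, and case (ii) without Assumption 2 remain open.

## Appendix A. Proofs of Lemmas 1–3

**Lemma 1.** Implied constants here do not depend on $n$. Let $\delta\in\mathcal D_S$ and $\xi=O^+\delta$. Since $\delta=O\xi+O(1)$, each bounded cube of values of $\xi$ accounts for $O(1)$ vectors $\delta$.

For $j\in S$ we have $O_j\xi=O(1)$. Thus $\xi$ is within $O(1)$ of a point $u$ of the invariant subspace $\mathcal K=\mathcal U_S\cap\mathcal X$. It follows that $|F^{-1}u|\le\varrho$ for some $\varrho=n^{O(1)}$, which we take larger than $\|F^{-1}\|$. The image under $F$ of the radius-$\varrho$ ball in $\mathcal K$ has all semiaxes at least one. It is therefore covered by a number of unit cubes proportional to its volume, which is $n^{O(1)}|\det F|_{\mathcal K}|=n^{O(1)}e^{nh_S(d)}$.

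Every eigenvalue on $\mathcal X$ occurs on some $\mathcal U_i$, so $\|F\|\le n^{O(1)}e^{nh_{\max}}$. Also $|\delta|=O(\|F\|)$ on $\mathcal D$. This gives $B$. ∎

**Lemma 2.** The map from the inputs outside $S$ to the receptions in $S$ has rank at least $\kappa(S)$. Indeed, each $G_j$ is injective, so the rank is at least $N$. Suppose $S$ has two outside neighbors $j,j'$. If their adjacency vectors on $S$ differ, these vectors are linearly independent and the rank is at least $2N\ge N+1$. If they agree, some node receives $G_ju_j+G_{j'}u_{j'}$. This has rank $N+1$ because $2a_j\ne2a_{j'}$ in $\mathbb F_p^N$.

Choose all encoding matrices independently and uniformly, and fix a tuple in $\mathcal D'$. Let $S_t$ be the set of nodes with zero record after round $t$. These sets decrease, and $S_0\neq\mathcal V$. In the next round, nodes in $S_t$ send zero and the others send independent uniform vectors. For nonempty $S_t$, the conditional probability that $S_{t+1}=S_t$ is thus at most $p^{-\kappa(S_t)}$.

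There are at most $(L_0+2)^M$ decreasing chains. Fix one with $S_{L_0}\ne\varnothing$, and let $S$ minimize $\kappa$ along it. The chain has at least $L_0-M$ constant steps, so its probability is at most $p^{-(L_0-M)\kappa(S)}$. Since $S\subseteq S_0$, only tuples in $\mathcal D'_S$ can produce it. By (7), the expected number of tuples that leave some record zero is less than one. ∎

**Lemma 3.** We have $\tilde z_j-\tilde z_j^{<m}=p^{-m-1}(u_j^m+\theta)$ with $\theta\in[0,1)^N$. Also $\tilde z_j+\tilde z_j^{<m}=2a_j+\theta'$ with $|\theta'|_\infty\le2/p$. Taking the inner product of these identities gives
$$\big|p^{m+1}\big(\Phi(\tilde z_j)-\Phi(\tilde z_j^{<m})\big)-G_ju_j^m\big|_\infty\le2M+2N.$$
Summing over neighbors proves (i).

For (ii), suppose a node knows all symbols sent by all nodes in the layers before $m$, and the preceding value of $q$. It then knows every $o_j^m$. By (9), layer $m$ is the ideal linear network with the known term $\epsilon_i^m+\sum_{j\in\mathcal N_i}o_j^m$ added to each reception.

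By linearity, the node can subtract the effect of all these terms from its record. Lemma 2 then identifies the $m$th value of $q$ among its candidates. Knowing all messages and additive terms, the node simulates layer $m$ and obtains all its symbols. Induction on $m$ finishes the proof. ∎

## Appendix B. Proof of Proposition 1

Block $t$ contains samples $(t-1)K+1,\dots,tK$. It is communicated during plant steps $(t+1)Kn,\dots,(t+2)Kn-1$. Let $\psi(t)$ consist of its $\epsilon$ and its vectors $f(s)$. Then $\psi(t)=\sum_j\psi_j(t)$, where node $j$ knows the integer vector $\psi_j(t)$ after the first phase.

**Weights.** Assign weight $g/8+\ln2$ to a typical $\epsilon$, weight $\beta g+\ln2$ to its other possible values, and infinite weight otherwise. Define $\omega(\psi)$ by adding $\ln3+2\ln(1+|a|)$ for each entry $a$ of the vectors $f(s)$. Then $\sum_\psi e^{-\omega(\psi)}\le1$.

**A code for sums.** For vectors $\vartheta_0,\vartheta_1,\dots$ with entries in $\mathbb R/\mathbb Z$, define the hash
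$$\chi_t(\psi)=\sum_{t'\le t}\langle\vartheta_{t-t'},\psi(t')\rangle\bmod1.$$
Consider two sequences of length $J$ that differ in their first term. Let $D(\psi,\psi')$ count the times at which their hashes are more than $2e^{-g}$ apart on the circle.

If the $\vartheta_t$ are independent and uniform, so are the hash differences. This is because the difference at time $t$ contains the fresh term $\langle\vartheta_{t-1},\psi(1)-\psi'(1)\rangle$. Hence $\mathbb Ee^{-gD}\le(5e^{-g})^J$, and
$$\mathbb E\sum_{J\ge1}\Big(\frac{e^g}{15}\Big)^J\sum_{\psi,\psi'}\exp\Big(-gD-\sum_t\big[\omega(\psi(t))+\omega(\psi'(t))\big]\Big)\le\frac12 .$$
Fix a realization for which the sum is at most one. For $g\ge9$, all such pairs satisfy
$$gD+\sum_t\big[\omega(\psi(t))+\omega(\psi'(t))\big]\ge J(g-\ln15)\ge\tfrac23gJ. \tag{14}$$

**The estimator.** In the second phase, node $j$ sends $\chi_t(\psi_j)$ rounded to a grid of $\lceil Me^g\rceil$ points. Each node adds the $M$ values it obtains. If delivery is correct, the sum is within $e^{-g}$ of $\chi_t(\psi)$.

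After block $\tau$, a node selects a sequence $\psi'(1),\dots,\psi'(\tau)$ of least total cost. Block $t$ costs $\omega(\psi'(t))$, plus $g$ if $\chi_t(\psi')$ is more than $e^{-g}$ from the obtained sum. A minimizer exists because $\omega$ has finite sublevel sets.

Using $\psi'$, the node applies property 1 successively to compute $q'(1),\dots,q'(\tau K)$. If a step does not return a candidate, it sets
$$q'(s)=OF\big(\alpha_sO^+q'(s-1)+f_2'(s)\big),$$
where $f_2'$ is the second component of $f'$. Its estimate of $Px(k)$ is $A^{k-\tau Kn}\Delta_{\tau K}O^+q'(\tau K)$, for the latest completed block $\tau$. Before the first block is completed, the estimate is zero.

**Error analysis.** Put $e(s)=O^+(q'(s)-q(s))$. If $\psi'=\psi$, then $e=0$. Otherwise, let $I$ be the interval of $J$ blocks from the first disagreement through $\tau$, and let $Z$ be the cost of the true sequence on $I$.

The costs before $I$ agree, so $\psi'$ costs at most $Z$ on $I$. Whenever the two hashes are more than $2e^{-g}$ apart, at least one sequence pays $g$. Thus (14) gives $Z\ge gJ/3$.

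Say that a block fails if the event in property 4 occurs, and set
$$X=2\beta g\,\#\{\text{failed blocks in }I\}+2\sum_{s\text{ in the blocks of }I}|\zeta(s)|_1 .$$
By (6), $Z\le gJ/4+X$ for large $n$. Consequently $gJ\le12X$ and $Z\le4X$.

The construction of $q'$ ensures
$$|e(s)|_\infty\le B\big(|e(s-1)|_\infty+|f(s)|_\infty+|f'(s)|_\infty+2M\big).$$
The error is zero before $I$. On $I$, all entries of $f$ and $f'$ are at most $e^{Z/2}$ in magnitude. Using $K\ln B\le\beta g$, we obtain
$$|e(\tau K)|^2\le C_*J^2e^{2\beta gJ+Z}\le C_*J^2e^{-gJ}e^{40\beta X}.$$

For a fixed interval, condition first on the plant. Property 4 bounds the contribution of failures to $\mathbb Ee^{40\beta X}$ by $2^J$. By (5), the Gaussian terms contribute at most $2^J$ once $\Lambda$ is large, uniformly in $R$. Summing over the possible intervals gives
$$\mathbb E|e(\tau K)|^2\le C_*\sum_{J\ge1}J^2(4e^{-g})^J<\infty .$$
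The vector $O^+q(s)-\xi(s)$ has bounded second moment, and the prediction delay is at most $3Kn$. Multiplication by $\Delta_{\tau K}^2\le C_*(R^2d^{2k}+\sigma^2)$ proves (4). ∎

## Appendix C. Proof of Proposition 2

For a node set $S$, let $D_S=(r_i,\hat H_i)_{i\in S}$ be its output in one slot. Put $\mathcal C(S)=\sup I(z;D_S\mid z_S)$, over joint input laws with $\mathbb E|z_j|^2\le1$.

**Required information.** We claim that $h_S(d)\le T\mathcal C(S)$. Let $\mathcal K\subseteq\mathcal U_S$ correspond to the eigenvalues with $|\lambda|>d$. We may assume that its dimension $u$ is positive. Let $\theta$ be the orthogonal projection of $x(0)$ on $\mathcal K$. Let $Z$ consist of $x(0)-\theta$, all process noise and the common randomness.

The variable $Z$ is independent of $\theta$ and determines the measurements of $S$. Thus $Z$ and the past outputs determine $z_S$. By the chain rule and memorylessness, the outputs up to time $k$ carry at most $kT\mathcal C(S)$ nats about $\theta$, given $Z$.

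These outputs and $Z$ also give an estimate of $A^k\theta$ with MSE at most $\mathcal M(k)$. The Gaussian maximum-entropy bound yields
$$kT\mathcal C(S)\ge k\ln|\det A|_{\mathcal K}|+u\ln R-\tfrac u2\ln(\mathcal M(k)/u).$$
Take $R=d^{-k}$. By (4), the right side is at least $kh_S(d)-C_*$. Letting $k\to\infty$ proves the claim. If $W=0$, any single $R$ suffices.

**Available information.** By (1), the relative entropy between the outputs of one receiver under parameters $(\mu,v)$ and $(\mu',v')$ is at most
$$CN_r\Big(\frac{|\mu-\mu'|^2}{v'}+\frac{(v-v')^2}{vv'}\Big). \tag{15}$$
Suppose $V$ is a discrete function of $z$ such that equal values of $(V,z_S)$ make (15) at most $C$ at each node of $S$. Then
$$I(z;D_S\mid z_S)\le\operatorname{Ent}(V)+I(z;D_S\mid V,z_S)\le\operatorname{Ent}(V)+C.$$

For $S=\{i\}$, let $\pi=Y_i\in\mathbb R^{N+1}$. For a component $S$ of $\mathcal G-j$, let $\pi=z_j\in\mathbb R^N$. Put $m=1+\lceil|z|\rceil$. Given $z_S$ and $m$, the parameters $(\mu_i,v_i)_{i\in S}$ are $Cm$-Lipschitz functions of $\pi$. Since $v_i\ge1/\rho$, we may use
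$$V=\big(m,\ \lfloor m(1+\rho)\sqrt{N_r}\,\pi\rfloor\big).$$
We have $|\pi|\le Cm^2$ and $\mathbb Em\le C$. A nonnegative integer variable with mean $a$ has entropy at most $1+\ln(1+a)$. Therefore
$$\operatorname{Ent}(V)\le(\dim\pi)\big(\tfrac12\ln N_r+\ln(1+\rho)+C\big),$$
which proves (10).

For an edge $S=\{i,j\}$, identity (2) gives $|\mu_i-z_j|^2\le v_i$ and $1\le\rho v_i\le1+\rho e_i$. Use $V=(V_i,V_j)$, where
$$V_i=\Big(\big\lfloor\sqrt{N_r}\ln(\rho v_i)\big\rfloor,\ \big\lfloor\sqrt{N_r}\,(\mu_i-z_j)/\sqrt{v_i}\big\rfloor\Big)$$
and $V_j$ is defined symmetrically. Equal values of $(V,z_S)$ give $|\ln(v_i/v_i')|\le N_r^{-1/2}$ and $|\mu_i-\mu_i'|^2\le Cv_i'/N_r$, so (15) is bounded.

The first entry of $V_i$ has mean at most $\sqrt{N_r}\ln(1+M\rho)$. The second takes at most $CN_r^{N/2}$ values. Thus $\operatorname{Ent}(V_i)\le\frac{N+1}2\ln N_r+\ln\ln\rho+C$, which proves (11). ∎

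## Appendix D. Proof of Theorem 1

**Flooding.** Suppose one slot carries one of $Q\ge16$ symbols over any chosen link, with error probability at most $\varepsilon$. The greedy construction gives a code of length $L'$ and distance greater than $L'/2$ whose size is at least
$$Q^{L'}/(2^{L'}Q^{L'/2})\ge Q^{L'/4}.$$
Forward each node's message along a spanning tree, one link at a time. All messages from an alphabet of size at most $Q^{L'/4}$ are then delivered within $M^2L'$ slots, except with probability
$$M^2(2\varepsilon^{1/4})^{L'}. \tag{16}$$

**Parameters.** Put $\ell=\ln N_r$. By Bertrand's postulate, choose a prime $p\in[e^{\sqrt\ell},2e^{\sqrt\ell}]$. Let
$$K=\lfloor\ell/(2\ln p)\rfloor-2,\qquad L=KnT.$$
Then $K\ln p\ge\ell/2-C\sqrt\ell$ and $N_rp^{-2K-2}\ge p^2$. By (3), a round violates the accuracy condition of Lemma 3(i) with conditional probability at most $\varepsilon=Ce^{-cp^2}$. The same bound holds for sending one of $Q=p^K$ equally spaced amplitudes while the other nodes send zero.

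Clipping keeps every entry of $\epsilon$ below $Cp^{K+1}\le N_r$ in magnitude. Call $\epsilon$ typical if at most $L/\ell$ rounds contain an entry larger than $C_0$ in magnitude. The logarithm of the number of typical arrays is at most
$$L\ln2+M(N+1)KL\big[\ln(2C_0+1)+\ell^{-1}\ln(3N_r)\big]\le C_1KL,$$
where we take $C_1\ge M(N+1)$. Set $g=8C_1KL$ and $\beta=\ell$. Property 2 of Proposition 1 holds. Since (12) gives $h_{\max}\le T(N+1)\ell/2$, we also have $K\ln B\le\beta g$ for large $n$.

For the second phase, take $L'=\lceil4\ln(2Me^g)/\ln Q\rceil$. This lies between $cL/\sqrt\ell$ and $CL/\sqrt\ell$. It leaves
$$L_0=L-M^2L'\ge(1-C_2/\sqrt\ell)L$$
rounds for the first phase.

**Reliability.** The probability of an atypical $\epsilon$ is at most $2^L\varepsilon^{L/\ell}$. Together with (16), this bounds the failure probability by $\exp(-cLp^2/\ell)$ for large $N_r$ and $n$. We have $p^2\ge e^{2\sqrt\ell}$ and $80\beta^2g\le C\ell^3L$. Hence property 4 holds for $N_r\ge C$.

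**Rate.** A set with exactly one outside neighbor $j$ is a union of components of $\mathcal G-j$. Since $h_S$ decreases as $S$ grows, every nonempty proper $S$ satisfies $h_S(d)\le\kappa(S)\mathcal H(d)$. Lemma 1 and (8) give
$$\ln|\mathcal D'_S|\le n\kappa(S)\mathcal H(d)+CnT\sqrt\ell+O(\ln n).$$
The logarithm of the right side of (7) is at least
$$nT\kappa(S)\big(\ell/2-C\sqrt\ell\big)-O(\ln n).$$
With a large enough constant in (12), condition (7) holds for all large $n$. Lemma 3 and Proposition 1 now show that $d$ is attainable.

Finally, uniformly in $d\in(0,1)$,
$$\mathcal H(d)=\max\{\nu_1/(N+1),\ \nu_2/N\}\ln(1/d)+O(1).$$
Combining this with (10) and (12) proves (13). ∎

## Appendix E. Proof of Theorem 2

The upper bounds follow from (11) in case (i) and from (10) in case (ii). Theorem 1 gives $\gamma_\star=\Omega(\ln N_r)$ uniformly in $\rho\ge3$. It therefore suffices to prove the lower bounds in $\rho$ using only one receive antenna.

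**Case (i).** Put $\lambda=\sqrt{\ln\rho}$ and $Q=\lfloor\lambda/2\rfloor$. To send $a\in\{0,\dots,Q-1\}$, one node transmits $\rho^{-1/2}e^{a\lambda}\mathbf e_1$ while the others send zero. A neighbor observes $r\sim\mathcal N(0,1+e^{2a\lambda})$. Rounding $\lambda^{-1}\ln|r|$ recovers $a$ with error probability $\varepsilon\le Ce^{-\lambda/2}$.

Apply Proposition 1 with $K=\beta=1$. The first phase uses no slots and sets $\epsilon=(q_j\bmod B)_j$, which identifies $q$ among its candidates. Declare all these values typical. For flooding, take
$$L'=\lfloor nT/M^2\rfloor,\qquad g=\tfrac14L'\ln Q-\ln(2M).$$
If $h_{\max}\le T\ln Q/(40M^3N)$, then $MN\ln B\le g/8$ for large $n$. Since $\lambda/\ln Q\to\infty$, (16) is at most $e^{-80g}$ for large $\rho$ and $n$. Thus $\gamma_\star=\Omega(\ln Q)=\Omega(\ln\ln\rho)$.

**Case (ii).** We use random labels of quantizer cells, as in Sahai and Mitter (2006). Take $n=MN$. Define $\xi,F,\alpha_s,\bar w$ as in Section 3.1, now on $\mathcal X=\operatorname{im}A^N$ and in the basis of Assumption 2. The nilpotent part is estimated by zero.

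Call node $j$ a source for a coordinate if the corresponding basis vector is not in $\mathcal U_j$. A source computes that coordinate of $\xi(s)$ up to a Gaussian error. Collect these errors in $\bar e(s)$. Their covariance is $O(\Lambda^{-2})$, and (5) still holds. Since no edge is blind, every neighbor of a non-source is a source.

Let $q(s)=\lfloor\xi(s)+U(s)\rfloor$ and $q(0)=0$, where the $U(s)$ are independent common dithers, uniform on the unit cube. Each source computes its own version of its coordinates. Given the plant, some version is wrong with probability at most $|\bar e(s)|_1$.

For each coordinate and sample, use a fresh common random labeling $\mathbb Z\to\{0,\dots,Q-1\}$, where $Q=\lfloor\rho^{1/4}\rfloor$. For each coordinate and each non-source $i$, all neighbors of $i$ transmit their label $a$ as $(a/Q)\mathbf e_1$ in one slot. This uses at most $MN\le nT$ slots per sample.

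If the labels agree, $\delta=[r_i]_1/\sqrt\rho-[\hat H_i]_{11}a/Q$ depends only on receiver noises and has variance at most $C/\rho$. Nearest-point decoding fails only if $|[\hat H_i]_{11}|\le2Q|\delta|$. Given the noises, $[\hat H_i]_{11}$ has density at most one. The error probability is therefore at most $C\rho^{-1/4}$.

Each node now has one label per coordinate and sample. Put $B=N(1+\|F\|_1)$. For an integer path $q'$ with $q'(0)=0$, define
$$v_s'=|q'(s)-\alpha_sFq'(s-1)|_1/B,$$
and let $m_s'$ indicate that its labels differ from those held by the node. Unprimed symbols refer to $q$. In particular, $v_s\le1+|\bar w(s)|_1$.

After sample $\tau$, the node minimizes $\sum_{s\le\tau}(v_s'+\frac18m_s'\ln\rho)$. Let $\tau-J$ be the last time at which its minimizer agrees with $q$. On the last $J$ samples, the minimizer costs no more than $q$, since otherwise its tail could be replaced. Also
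$$|q'(\tau)-q(\tau)|\le B^J\sum_{s>\tau-J}(v_s+v_s').$$
Use $x^2\le16e^{x/2}$ for $x\ge0$, and bound the indicator of the cost comparison by the exponential of the cost difference. This gives
$$\mathbb E|q'(\tau)-q(\tau)|^2\le16\sum_{J=1}^{\tau}B^{2J}\,\mathbb E\sum_{q'}\prod_{s>\tau-J}e^{3v_s/2-v_s'/2}\rho^{(m_s-m_s')/8}.$$
The inner sum runs over tails that start at $q(\tau-J)$ and then differ from $q$ at every sample.

Condition on the plant and dithers. The factors $\rho^{(m_s-m_s')/8}$ are then independent. If all source versions are correct, a factor has mean at most
$$\rho^{-1/8}+Q^{-1}+C\rho^{-1/4}\rho^{1/8}\le C\rho^{-1/8}.$$
Otherwise it is at most $\rho^{1/8}$. Moreover, $\sum_{q'}\prod_se^{-v_s'/2}\le(CB)^{NJ}$.

Now average over the dithers and apply (5) with $\Lambda$ large. The result is
$$\mathbb E|q'(\tau)-q(\tau)|^2\le16\sum_{J\ge1}\big(CB^{N+2}\rho^{-1/8}\big)^J.$$
Here $B=O(d^{-n})$. For large $\rho$, the series converges with $d=\rho^{-1/(16n(N+2))}$. Prediction from the latest sample, as in Appendix B, gives (4). Hence $\gamma_\star=\Omega(\ln\rho)$. ∎

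## Appendix F. Proof of Theorem 3

We may assume $\lambda_{\mathcal U}>0$. Choose a node $i$ and a unit vector $u\in\mathcal U_i$ with $|A^ku|\ge\lambda_{\mathcal U}^k$. Write $x(0)=R\theta u+x_\perp$, where $\theta$ is standard Gaussian, and put $Z=(x_\perp,w)$. Condition on all CSI estimates and common randomness. The protocol coefficients are then fixed, and all second moments are finite by induction over slots.

By (1), each reception has the form $r_j/\sqrt\rho=\hat H_j\Sigma_j^{-1}s_j+n_j$. The entries of the $n_j$, over all nodes and slots, are martingale differences. They are uncorrelated with one another, with $\theta$ and with $Z$. By (2), their variances $\bar v_j=\mathbb Ev_j>0$ satisfy
$$\bar v_j\ge c_\rho\sum_{l\in\mathcal N_j}\mathbb E|z_l|^2, \tag{17}$$
where $c_\rho>0$ depends only on $\rho$, $X_p$ and the graph.

Every signal is affine in $\theta$, $Z$ and these noises. Remove its constant and its $Z$-part. This orthogonal projection does not increase second moments, and it makes the measurements of node $i$ zero.

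Let $b$ stack the receptions $r_i/\sqrt{\rho\bar v_i}$ over the first $kT$ slots. Let $a$ stack $\theta$ and, over these slots and all $j\ne i$, the vectors
$$\big(\mathbf 1\{j\in\mathcal N_i\}\,\hat H_j\Sigma_j^{-1}z_i+n_j\big)/\sqrt{\bar v_j}.$$
By induction, node $i$ transmits linear functions of the past of $b$, and all other nodes transmit linear functions of the past of $a$. Hence
$$a=Ub+a_0,\qquad b=Va+b_0,$$
where $U,V$ are strictly causal and $(a_0,b_0)$ has identity covariance. By (17),
$$\Gamma_k:=\mathbb E|Ub|^2+\mathbb E|Va|^2\le\frac C{c_\rho}\sum_{\text{slots}}\sum_j\|\hat H_j\|_{\mathrm F}^2 .$$

Let $\Xi$ be the covariance of $(a,b)$, and put $\Omega=\Xi^{-1}$. Then $\Omega=G^\top G$ with $G=\left[\begin{smallmatrix}I&-U\\-V&I\end{smallmatrix}\right]$, so $\Omega_{ab}=-(U+V^\top)$. The first diagonal block of $\Omega\Xi=I$ and strict causality give
$$\operatorname{tr}(\Omega_{aa}\Xi_{aa}-I)=\mathbb E[a^\top Ub]+\mathbb E[b^\top Va]=\Gamma_k .$$

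The least error covariance for linear estimation of $a$ from $b$ is $\Omega_{aa}^{-1}\preceq\Xi_{aa}$. All eigenvalues of $\Omega_{aa}\Xi_{aa}$ are therefore at least one. By the trace identity, they are at most $1+\Gamma_k$. Thus $\Omega_{aa}^{-1}\succeq\Xi_{aa}/(1+\Gamma_k)$.

In particular, every linear estimate of $\theta$ from $b$ has MSE at least $1/(1+\Gamma_k)$. The projected state is $R\theta A^ku$, so node $i$ has conditional MSE at least $R^2\lambda_{\mathcal U}^{2k}/(1+\Gamma_k)$. The mean of $\Gamma_k$ over the CSI is at most $\Gamma k$. Jensen's inequality completes the proof. ∎
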